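# EDGE-DISJOINT HOP-CONSTRAINED PATHS AND ORIENTATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A graph is $(K,L)$-connected if any two of its nodes are joined by $K$ edge-disjoint paths of at most $L$ edges. Nash-Williams proved that every $2k$-edge-connected graph has a $k$-arc-connected orientation. We prove approximate versions of this theorem under hop-constraints, for arbitrary $k$ and $L$. There is a constant $C$ such that every $(Ck\log n,L)$-connected graph on $n$ nodes has an orientation with $k$ arc-disjoint directed paths of length $O(L\log^4 n)$ from every node to every other node. For each fixed $\varepsilon>0$, the factor $\log n$ in the hypothesis can be replaced by a constant if length $O(n^{\varepsilon}L)$ is allowed. Both orientations can be computed in polynomial time, and both results hold for an arbitrary set of terminals. We also show, for graphs with parallel edges, that the exact analogue of the theorem of Nash-Williams is false. For each fixed $k\ge 3$, even $3k-3$ short paths between all pairs may force the lengths to grow by a factor $\Omega(n^{1/6})$. For $k\ge2$, no fixed number of short paths avoids a factor $\Omega(\log n)$.

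**Key words.** survivable network, edge-disjoint paths, hop-constraints, orientation, minimum cost flow, nowhere-zero flow

**AMS subject classifications.** 05C40, 05C20, 90B10, 90C27

## 1. Introduction.

Given a graph $G=(N,E)$ and a set $T\subseteq N$ of *terminals*, we say that $T$ is *$(K,L)$-connected* in $G$ if any two terminals are joined by $K$ edge-disjoint paths, each having at most $L$ edges. In a digraph we require $K$ arc-disjoint directed paths of at most $L$ arcs for each ordered pair of terminals. If $T=N$, the graph or digraph itself is called $(K,L)$-connected. The *hop-constrained orientation problem* is to direct the edges of a graph in which $T$ is $(K,L)$-connected so that $T$ becomes $(k,\beta L)$-connected. We call $K/k$ the *loss* and $\beta$ the *stretch*. Throughout, $n=|N|$ and $t=|T|\ge2$.

The $(K,L)$-connected graphs are the feasible solutions of survivable network design with hop-constraints. When there is no hop limit, orientations are a basic tool of that subject. The theorems of Robbins [17] and Nash-Williams [15] turn a requirement of $2k$ undirected paths into a requirement of $k$ directed paths each way. This underlies the directed formulations of Chopra [4] and of Magnanti and Raghavan [13]. It also means that a survivable network can be operated with one-way links. These theorems say nothing about the lengths of the directed paths.

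In this paper, we show that a hop-constrained network can be oriented with logarithmic loss and polylogarithmic stretch, for all $k$ and $L$. More precisely, loss $O(\log t)$ is possible with stretch $O(\log^3t\,\log n)$. For every fixed $\varepsilon>0$, constant loss is possible with stretch $O(t^\varepsilon\log n)$. For $k\geq2$, the only earlier bound on the stretch that we know is $O(t)$, which follows by applying [15] to the union of the given paths to one terminal.

We also give two lower bounds. For large $k$, any fixed loss below $3$ forces polynomial stretch, so the constant $2$ of Nash-Williams cannot be kept. For fixed $K$ and $k\ge 2$, the stretch must be at least logarithmic. Whether constant loss and polylogarithmic stretch can be achieved together remains open.

In [10], Huygens, Mahjoub, and Pesneau describe the polytope of two edge-disjoint paths between one pair of terminals for $L=2,3$. They propose the study of several terminals and of arbitrary $k$ and $L$. Their description was extended to every $k$ by Dahl et al. [8] for $L=2$ and by Bendali et al. [2] for $L=3$. Our results concern the structure of the feasible networks, with no restriction on $k$, $L$, or the number of terminals.

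Lengths in orientations have mostly been studied for a single directed path. In [7], Chvátal and Thomassen show that a bridgeless graph of diameter $d$ has an orientation of diameter at most $2d^2+2d$ and that quadratic growth is unavoidable. Ai et al. [1] determine the extremal value up to an additive constant. Guttmann-Beck and Hassin [9] compare directed round trips with the shortest cycles through pairs of nodes, which corresponds to $K=2$ and $k=1$, and they treat planar graphs. Without lengths, Király and Szigeti [11] study orientations that preserve connectivity in a graph and in given subgraphs at the same time.

The closest result for many paths is due to Chuzhoy, Parter, and Tan [6]. For $K\le n$, they find in a $(K,L)$-connected graph $K$ spanning trees of diameter $O(L\log n)$ such that each edge lies in $O(\log n)$ of the trees. If the trees were edge-disjoint, one could direct half of them toward a root and half away from it. Since they overlap, this does not yield an orientation. We instead orient the graph in rounds. In each round we keep all relevant cuts nearly balanced, so that later paths can get around the arcs that oppose them.

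The paper is organized as follows. Section 2 gives a cut condition that guarantees short directed paths. Section 3 states the main results. Section 4 establishes the structural properties needed for their proofs, which are given in sections 5 and 6. Section 7 contains the lower bounds, and section 8 some concluding remarks.

We end this section with notation. Graphs may have parallel edges. The *length* of a path is its number of edges. For a graph or digraph $H$ and $X\subseteq N$, let $e_H(X)$ be the number of edges with both ends in $X$, and let $d_H(X)$ be the number with exactly one end in $X$. In a digraph $D$, the numbers of arcs leaving and entering $X$ are $d^+_D(X)$ and $d^-_D(X)$, and
$$d^*_D(X)=\min\{d^+_D(X),d^-_D(X)\}.$$
For $\pi:N\to\mathbb R$ and an arc $e=(u,v)$, we write $\nabla\pi(e)=\pi(u)-\pi(v)$. We put $x^+=\max\{x,0\}$. Standard facts on network flows can be found in [18].

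## 2. A cut condition for short directed paths.

Fix a digraph $D$ and an integer $p\ge1$. For a node $a$ and a nonempty node set $S$, let $w(a,S)$ be the minimum total length of $p$ arc-disjoint directed paths from $a$ to $S$. It is $0$ if $a\in S$ and $+\infty$ if there are no such paths. The first lemma lets us combine path systems without losing any connectivity.

LEMMA 2.1. *For all nonempty $S,R\subseteq N$ and all $a\in N$,*
$$w(a,R)\le w(a,S)+\max_{u\in S}w(u,R).$$

*Proof.* By minimum cost flow duality, $w(a,R)$ is the supremum of
$$\Phi(a,\pi)=p\,\pi(a)-\sum_e(\nabla\pi(e)-1)^+$$
over all $\pi\ge0$ that vanish on $R$. Take such a $\pi$. Let $u$ maximize $\pi$ on $S$, and put $\pi'=\min\{\pi,\pi(u)\}$ and $\pi''=\pi-\pi'$. Both functions are nonnegative, $\pi'$ vanishes on $R$, and $\pi''$ vanishes on $S$.

The numbers $\nabla\pi'(e)$ and $\nabla\pi''(e)$ never have opposite signs. Hence
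$$(\nabla\pi(e)-1)^+\ge(\nabla\pi'(e)-1)^++(\nabla\pi''(e)-1)^+.$$
Since $\pi'(a)\le\pi'(u)$, we obtain $\Phi(a,\pi)\le\Phi(u,\pi')+\Phi(a,\pi'')\le w(u,R)+w(a,S)$. □

The next lemma is a ball-growing argument in a residual digraph. Arguments of this kind are used in maximum flow algorithms; see, e.g., [3].

LEMMA 2.2. *Suppose that $D$ has at most $M$ arcs, $a\notin S$, and $\Lambda\ge1$. Suppose that every $X\subseteq N\setminus S$ containing $a$ satisfies $e_D(X)\le\Lambda d^+_D(X)$ and $d^+_D(X)\ge2p$. Then*
$$w(a,S)\le p\,\bigl(3\Lambda\ln(M/p)+1\bigr).$$

*Proof.* Consider a 0-1 flow of value $i<p$ from $a$ to $S$. Let $X_\rho$ be the set of nodes at distance at most $\rho$ from $a$ in the residual digraph. If $X_\rho\cap S=\emptyset$, then the number of residual arcs leaving $X_\rho$ is $d^+_D(X_\rho)-i\ge d^+_D(X_\rho)/2$. All these arcs have both ends in $X_{\rho+1}$. Thus $e_D(X_1)\ge p$, and
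$$e_D(X_{\rho+1})\ge\Bigl(1+\frac1{2\Lambda}\Bigr)e_D(X_\rho).$$
Therefore $X_\rho\cap S=\emptyset$ implies $M\ge p(1+1/(2\Lambda))^\rho$, and so $\rho\le3\Lambda\ln(M/p)$.

Hence there is an augmenting path of length at most $3\Lambda\ln(M/p)+1$. An augmentation increases the number of arcs carrying flow by at most the length of the path. Augmenting $p$ times, starting from the zero flow, gives the result. □

THEOREM 2.3. *Let $\{r\}=S_0\subseteq S_1\subseteq\dots\subseteq S_m=T$, and let $\Lambda\ge 1$. Let $D_1,\dots,D_m$ be subdigraphs of a digraph $D$, each with at most $M$ arcs. Suppose that, for every $j$ and every $X\subseteq N\setminus S_{j-1}$,*
$$e_{D_j}(X)\le\Lambda\,d^*_{D_j}(X),\tag{2.1}$$
$$d^*_{D_j}(X)\ge4k\quad\text{if }X\cap S_j\ne\emptyset.\tag{2.2}$$
*Then $T$ is $(k,4m\ell)$-connected in $D$, where $\ell=3\Lambda\ln(M/(2k))+1$.*

*Proof.* Take $p=2k$. Lemma 2.2, applied in $D_j$, gives $w(a,S_{j-1})\le p\ell$ in $D$ for all $a\in S_j$. By Lemma 2.1 and induction, $w(a,\{r\})\le mp\ell$ for all $a\in T$. Reversing the arcs gives $w(r,\{b\})\le mp\ell$ for all $b\in T$.

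By Lemma 2.1 again, there are $2k$ arc-disjoint directed paths from $a$ to $b$ of total length at most $4km\ell$. Each of the $k$ shortest has length at most $4m\ell$. □

## 3. Orientations for arbitrary $k$ and $L$.

We now state our main results.

THEOREM 3.1. *Let $k\ge1$ and $K=1024k\lceil16\ln t\rceil$. If $T$ is $(K,L)$-connected in $G$, then $G$ has an orientation in which $T$ is $(k,L')$-connected, where $L'=O(L\log^3t\,\log n)$. The implied constant is absolute.*

THEOREM 3.2. *Let $k,q\ge1$ be integers and $K=32\cdot6^qk$. If $T$ is $(K,L)$-connected in $G$, then $G$ has an orientation in which $T$ is $(k,L')$-connected, where $L'=O(Lt^{3/q}\log n)$. The implied constant depends only on $q$.*

Taking $T=N$, we obtain the following.

COROLLARY 3.3. (i) *There is a constant $C$ such that every $(Ck\log n,L)$-connected graph has a $(k,CL\log^4n)$-connected orientation.*

(ii) *For every $\varepsilon>0$, there is a constant $C_\varepsilon$ such that every $(C_\varepsilon k,L)$-connected graph has a $(k,C_\varepsilon n^\varepsilon L)$-connected orientation.*

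In sections 4–6 we fix a root $r\in T$. We use only the following consequence of the hypothesis:

(3.1) every terminal other than $r$ is joined to $r$ by $K$ edge-disjoint paths of total length at most $KL$.

Such paths can be found by minimum cost flow computations. All other steps of the proofs are constructive as well, so both orientations can be computed in deterministic polynomial time. We may assume that $L\le n$.

## 4. Structural properties.

In the first two lemmas, $r\in S\subseteq T$ and $\sigma=|S|-1\ge1$. Let $G_S$ be the union of the paths in (3.1) for the terminals in $S\setminus\{r\}$. It has at most $KL\sigma$ edges.

LEMMA 4.1. *There are $K$ trees on the node set $S$ and, for each edge $uv$ of each tree, a path of $G_S$ between $u$ and $v$, called a link, such that every edge of $G_S$ lies on at most two links.*

*Proof.* Double every edge of $G_S$. The resulting graph is Eulerian, and any two nodes of $S$ are joined in it by $2K$ edge-disjoint paths. By a theorem of Lovász [12], the edges at any node of an Eulerian graph can be split off in pairs while preserving the local edge-connectivities between the other nodes.

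Do this at every node outside $S$, discarding loops. We obtain a $2K$-edge-connected graph on $S$ whose edges represent edge-disjoint trails of the doubled graph. Every $2K$-edge-connected graph has $K$ edge-disjoint spanning trees [16], [20]. Take such trees and shorten the corresponding trails to paths. □

The next lemma attaches a constant fraction of the terminals to the remaining ones. Reducing the number of terminals in this way is a familiar device in network design; see [5], [14].

LEMMA 4.2. *Suppose that $32$ divides $K$. There are a set $A\subseteq S\setminus\{r\}$ with $|A|\ge\sigma/16$ and, for each $a\in A$, $K/32$ paths of length at most $16L$ from $a$ to $S\setminus A$, such that all these paths are pairwise edge-disjoint.*

*Proof.* Root the trees of Lemma 4.1 at $r$. Each node of $S\setminus\{r\}$ has $K$ links to its parents, one in each tree. Put each such node in a set $A'$ independently with probability $1/2$. A given link goes from a child in $A'$ to a parent outside $A'$ with probability at least $1/4$. By the method of conditional expectations, we can choose $A'$ so that at least $K\sigma/4$ links do so.

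Send half a unit along each of these links. This gives a flow in $G_S$ from $A'$ to $S\setminus A'$ of value at least $K\sigma/8$. It respects unit edge capacities, and each node supplies at most $K/2$. By flow integrality, $G_S$ contains at least $K\sigma/8$ edge-disjoint paths from $A'$ to $S\setminus A'$, at most $K/2$ of which start at any one node.

Their total length is at most $KL\sigma$. So at least $K\sigma/16$ of them have length at most $16L$, and we keep only those. Let $A$ be the set of nodes at which at least $K/32$ of the kept paths start. The other nodes account for at most $K\sigma/32$ paths. Hence $|A|K/2\ge K\sigma/32$. □

A minimum cost flow ordinarily controls only the average cost of its paths. The following lemma shows that spare capacity, for every subset of the sources, gives control of each path.

LEMMA 4.3. *Consider a digraph with unit capacities and costs $c\ge0$. Let $A$ and $S$ be disjoint nonempty node sets such that no arc has its tail in $S$, and let $h\geq1$ be an integer. Suppose that, for every $B\subseteq A$, some fractional flow sends $h$ units from each node of $B$ to $S$, uses at most $1/2$ on each arc, and costs at most $\lambda h|B|$.*

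*Let $f$ be an integer minimum cost flow sending $h$ units from each node of $A$ to $S$. Then every directed path from $A$ to $S$ in the support of $f$ costs at most $2\lambda(1+\ln|A|)$.*

*Proof.* By complementary slackness, there is a function $\pi$ vanishing on $S$ such that $\nabla\pi(e)\ge c(e)$ if $f(e)=1$ and $\nabla\pi(e)\le c(e)$ if $f(e)=0$. A path from $a$ to $S$ in the support of $f$ costs at most $\pi(a)$. In particular, $\pi\ge0$ on $A$.

Fix $\theta\ge0$. Put $\psi=(\pi-\theta)^+$, $B=\{a\in A:\pi(a)>\theta\}$, and $\Psi=\sum_{a\in B}\psi(a)$. Let $g$ be the flow given for $B$. Flow conservation yields
$$\sum_ef(e)\nabla\psi(e)=h\Psi=\sum_eg(e)\nabla\psi(e).$$
If $f(e)=1$, then $\nabla\psi(e)\ge0$ and $g(e)\le f(e)/2$. If $f(e)=0$, then $\nabla\psi(e)\le c(e)$. Therefore $h\Psi\le h\Psi/2+\lambda h|B|$, that is,
$$\Psi\le2\lambda|B|.\tag{4.1}$$

Let $\pi_1\ge\dots\ge\pi_{|A|}$ be the values of $\pi$ on $A$, and let $\mu_i$ be the mean of the first $i$ of them. Taking $\theta=0$ in (4.1) gives $\mu_{|A|}\le2\lambda$. Taking $\theta=\pi_{i+1}$ gives $\mu_i-\pi_{i+1}\le2\lambda$, and hence
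$$\mu_i-\mu_{i+1}=\frac{\mu_i-\pi_{i+1}}{i+1}\le\frac{2\lambda}{i+1}.$$
Summing over $i$, we get $\pi_1=\mu_1\le2\lambda(1+\ln|A|)$. □

## 5. Proof of Theorem 3.1.

Put
$$m=\lceil16\ln t\rceil,\qquad h=4k,\qquad\kappa=4mh,\qquad\Lambda_0=32L(1+\ln t).$$
Then $K/32=2\kappa$. Start with $S_m=T$. For $j=m,\dots,1$, apply Lemma 4.2 to $S_j$, call the resulting set $A_j$, and put $S_{j-1}=S_j\setminus A_j$. If $S_j=\{r\}$, take $A_j=\emptyset$. Since $(15/16)^m(t-1)<1$, we have $S_0=\{r\}$.

Each $a\in A_j$ has $2\kappa$ paths to $S_{j-1}$. Color $\kappa$ of them red and the others blue. For a fixed $j$, all these paths are edge-disjoint. Paths for different values of $j$ may overlap arbitrarily.

We orient edges in rounds $j=1,\dots,m$ and never change a direction once it is chosen. Let $D_j$ consist of the edges oriented in the first $j$ rounds, so $D_0$ is empty. We maintain a family $\mathcal W_j$ of directed walks in $D_j$ with the following properties.

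(P1) Every walk of $\mathcal W_j$ has both ends in $S_{j-1}$. Each arc of $D_j$ is traversed at least once and at most $2j$ times in total.

(P2) Each arc of $D_j$ is charged to a walk of $\mathcal W_j$ that contains it, and no walk is charged more than $2\Lambda_0$ arcs.

(P3) For each $a\in A_j$, the digraph $D_j$ has $h$ arc-disjoint paths from $a$ to $S_{j-1}$ and $h$ arc-disjoint paths from $S_{j-1}$ to $a$.

Suppose that $j-1$ rounds have been completed. If $A_j=\emptyset$, there is nothing to do. Otherwise, form a network with unit capacities as follows. It contains the arcs of $D_{j-1}$, with cost $0$. For each edge that is still unoriented and lies on a red path of a node of $A_j$, it contains both arcs, with cost $1$. Arcs with tail in $S_{j-1}$ are omitted.

*Claim* 1. This network satisfies the hypothesis of Lemma 4.3 with $A=A_j$, $S=S_{j-1}$, and $\lambda=16L$.

*Proof.* Let $B\subseteq A_j$. Give capacity $1/2$ to the arcs of $D_{j-1}$. Give capacity $1/(4m)$ to the arcs coming from unoriented edges on the red paths of $B$, and capacity $0$ to all other arcs.

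Let $X\subseteq N\setminus S_{j-1}$, and write $d^\pm$ for $d^\pm_{D_{j-1}}(X)$. Each walk of $\mathcal W_{j-1}$ enters $X$ as often as it leaves $X$. By (P1), $d^-\le2(j-1)d^+$, and so $d^++d^-\le2md^+$.

Let $\varphi$ be the number of unoriented edges on red paths of $B$ with exactly one end in $X$. The red paths of the nodes of $B\cap X$ are edge-disjoint and end outside $X$. Hence $\varphi+d^++d^-\ge\kappa|B\cap X|$. The capacity leaving $X$ is therefore
$$\frac{\varphi}{4m}+\frac{d^+}{2}\ \ge\ \frac{\varphi+d^++d^-}{4m}\ \ge\ h|B\cap X|.$$

By the max-flow min-cut theorem, some flow within these capacities sends $h$ units from each node of $B$ to $S_{j-1}$. After cancellation, it uses each edge in only one direction. Its cost is then at most $16L\kappa|B|/(4m)=16Lh|B|$. □

Compute an integer minimum cost flow in the network. It does not use both arcs of an unoriented edge, since canceling them would reduce the cost. Decompose the flow and discard the cycles. We obtain pairwise arc-disjoint *outgoing* paths, $h$ from each node of $A_j$ to $S_{j-1}$. By Claim 1 and Lemma 4.3, each contains at most $\Lambda_0$ unoriented edges.

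Apply the same construction to the reverse of $D_{j-1}$ and the blue paths, and reverse the resulting paths. We obtain pairwise arc-disjoint *incoming* paths, $h$ from $S_{j-1}$ to each node of $A_j$. Again each contains at most $\Lambda_0$ unoriented edges.

Both families respect the directions in $D_{j-1}$. No unoriented edge is used by both, because the red and blue paths are edge-disjoint. We can thus orient each such edge in the direction in which it is used. All unused edges stay unoriented. This defines $D_j$, and (P3) holds.

At each $a\in A_j$, pair the incoming paths with the outgoing paths and concatenate each pair. Add the resulting walks to $\mathcal W_{j-1}$ to form $\mathcal W_j$. Each arc receives at most two new traversals, so (P1) holds. Charging each newly oriented edge to the new walk containing it gives (P2). This completes round $j$.

*Claim* 2. The digraphs $D_j$ satisfy (2.1) and (2.2) with $\Lambda=4m\Lambda_0$.

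*Proof.* Let $X\subseteq N\setminus S_{j-1}$. A walk of $\mathcal W_j$ that meets $X$ both enters and leaves $X$. By (P1), at most $2m\,d^*_{D_j}(X)$ walks meet $X$. Every arc inside $X$ is charged to one of them, so (P2) gives (2.1). If $X$ meets $S_j$, then it contains a node of $A_j$, and (P3) gives (2.2). □

After round $m$, orient the remaining edges arbitrarily. Each terminal has contributed at most $2h$ paths, so $D_m$ has at most $M=8kn^2$ arcs. As $\Lambda=O(L\log^2t)$, Theorem 2.3 gives
$$L'=4m\bigl(3\Lambda\ln(4n^2)+1\bigr)=O(L\log^3t\,\log n).$$
This ends the proof of Theorem 3.1. □

## 6. Proof of Theorem 3.2.

Here we use only $q$ rounds, each of which handles many more terminals. We first give a lemma.

LEMMA 6.1. *Let $K>8$, let $r\in S\subseteq T$, put $\sigma=|S|-1$, and let $s\ge1$ be an integer. There are a set $S'$ with $r\in S'\subseteq S$ and $|S'|-1\le11\sigma/s$ and a subgraph $U$ of $G_S$ such that*

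(i) *$e_U(X)\le4s^3L\,d_U(X)$ for all $X\subseteq N\setminus S'$;*

(ii) *$d_U(X)\ge K/8$ for all $X\subseteq N\setminus S'$ that meet $S$;*

(iii) *the graph obtained from $U$ by identifying the nodes of $S'$ has no bridge.*

*Proof.* If $\sigma=0$, take $S'=S$ and $U$ without edges. Otherwise, list the nodes of each tree of Lemma 4.1 in depth-first order, starting at $r$. The tree paths between consecutive nodes of the list use each tree edge at most twice. Cut each list into *blocks* of $s^2$ consecutive nodes, allowing only the block containing $r$ to be smaller.

The *piece* of a block consists of its nodes and the links on the tree paths between its consecutive nodes. Every piece is connected, and each edge of $G_S$ lies in at most four pieces. In particular, at most $4K\sigma/s^3$ pieces have more than $s^3L$ edges.

Form a set $Z$ containing $r$ and, independently with probability $1/s$, each other node of $S$. Call a block *good* if it meets $Z$ and its piece has at most $s^3L$ edges. A block misses $Z$ with probability at most $e^{-s}\le1/s$. Let $b$ be the sum of the sizes of the blocks that are not good. Its expectation is at most $4K\sigma/s+K\sigma/s$. By the method of conditional expectations, we can choose $Z$ with
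$$|Z|-1+2b/K\le11\sigma/s.$$

Let $S'$ consist of $Z$ and the nodes that lie in fewer than $K/2$ good blocks. There are at most $2b/K$ such nodes, so $S'$ has the required size. Let $U$ be the union of the pieces of the good blocks.

Let $X\subseteq N\setminus S'$. If the piece of a good block meets $X$, then it has an edge with exactly one end in $X$. So at most $4d_U(X)$ of these pieces meet $X$. This proves (i). It also proves (ii), because each node of $S\setminus S'$ lies in at least $K/2$ good blocks.

Suppose that (iii) fails. Then $d_U(Y)=1$ for some $Y\subseteq N\setminus S'$, and $Y\cap S=\emptyset$ by (ii). Let $z\notin Y$ be the outer end of the edge leaving $Y$. Delete all edges meeting $Y$, and call the result $U'$. For $X\subseteq N\setminus S'$, put $X'=X\cup Y$ if $z\in X$ and $X'=X\setminus Y$ otherwise. Then
$$d_{U'}(X)=d_U(X'),\qquad e_{U'}(X)\le e_U(X'),\qquad X'\cap S=X\cap S.$$
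So $U'$ still satisfies (i) and (ii). Repeating this step gives (iii). □

Put $s=\lceil11t^{1/q}\rceil$ and $S_q=T$. For $j=q,\dots,1$, apply Lemma 6.1 to $S_j$, obtaining a set $S_{j-1}$ and a subgraph $U_j$. Then $|S_0|-1\le(t-1)/t$, so $S_0=\{r\}$.

Fix a reference direction for every edge of $G$. Seymour's theorem [19] states that a bridgeless graph has an integer circulation whose absolute values all lie in $\{1,\dots,5\}$. One can be found in polynomial time [21]. By (iii), there is thus an integer function $f_j$ on $E$ such that $1\le|f_j|\le5$ on $U_j$, $f_j=0$ elsewhere, and flow is conserved at all nodes outside $S_{j-1}$.

Orient each edge $e$ according to the sign of $f_i(e)$, where $i$ is the smallest index with $e\in U_i$. Orient the edges that lie in no $U_i$ arbitrarily. Let $D_j$ be the resulting orientation of $U_1\cup\dots\cup U_j$, and put
$$g_j=\sum_{i\le j}6^{j-i}f_i.$$
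Since $5(1+6+\dots+6^{a-1})=6^a-1$, the sign of $g_j(e)$ is that of its first nonzero term. So $g_j$ sends between $1$ and $6^j-1$ units along each arc of $D_j$, in the direction of that arc. It is conserved at all nodes outside $S_{j-1}$. Hence
$$d_{D_j}(X)\le6^q\,d^*_{D_j}(X)\qquad\text{for all }X\subseteq N\setminus S_{j-1}.\tag{6.1}$$

Let $X\subseteq N\setminus S_{j-1}$. Property (i) for $U_1,\dots,U_j$ gives $e_{D_j}(X)\le4qs^3L\,d_{D_j}(X)$. By (6.1), condition (2.1) holds with $\Lambda=4q6^qs^3L$. If $X$ meets $S_j$, then (ii) and (6.1) give $d^*_{D_j}(X)\ge K/(8\cdot6^q)=4k$, which is (2.2).

Finally, each $D_j$ has at most $KLt\le Kn^2$ arcs. Theorem 2.3 gives $L'=O(Lt^{3/q}\log n)$, with a constant depending only on $q$. This ends the proof of Theorem 3.2. □

## 7. Lower bounds.

In this section all nodes are terminals. A *cable* of length $\ell$ is a path of $\ell$ edges with new internal nodes, in which each edge is replaced by $K$ parallel edges. Two nodes are *$K$-connected* if they are joined by $K$ edge-disjoint paths. This relation is transitive, which gives the following criterion.

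(7.1) Let $r$ be a node of $G$. If every node is $K$-connected to $r$ within some subgraph on at most $L/2$ nodes, then $G$ is $(K,L)$-connected.

THEOREM 7.1. *Fix $k\ge3$. For every integer $\beta\ge1$, there are an integer $L$ and a $(3k-3,L)$-connected graph with $O(\beta^6)$ nodes that has no $(k,\beta L)$-connected orientation.*

Since $3k-3\ge2k$, these graphs do have $k$-arc-connected orientations.

*Proof.* Put $g=k-1$ and $K=3g$, and let
$$\mu=4\beta k^3+1,\qquad P=g\mu,\qquad F=4gP,$$
$$R=4\beta k^2K(F+1)+3,\qquad\Delta=KR(F+1),\qquad L=4k^2\Delta.$$
Cables of length $R$ are *short*, and cables of length $\Delta$ are *long*.

We first define a *skeleton*. It consists of $g$ *lanes*, which share two nodes $u,u'$ and are otherwise disjoint. A lane has nodes $u=x_0,x_1,\dots,x_P=u'$ and $y_1,\dots,y_P$. For $i=1,\dots,P$, it has a *single* edge $x_{i-1}y_i$, a pair of parallel edges $x_{i-1}x_i$, and a pair of parallel edges $y_ix_i$. The $F$ paired edges form a connected graph. So they can be traversed by a closed trail $u=z_0,z_1,\dots,z_F=u$ that uses the two edges of each pair in opposite directions.

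A *gadget* is obtained from the skeleton as follows. Remove the paired edges and add a new path $(p_0,\dots,p_F)$, called the *track*. Join each $p_i$ to $z_i$ by a short cable. Contracting the short cables gives back the skeleton.

Next, divide $\{1,\dots,P\}$ into $\mu$ *segments* of $g$ consecutive indices. For each lane and each segment $I$, call the nodes $y_i$, $i\in I$, of that lane a *group*, and join them in a path by $g-1$ long cables. For each $0<i<P$, join the nodes $x_i$ of the $g$ lanes in a path by $g-1$ long cables. Each long cable belongs to the segment containing the indices of its ends. This completes the gadget.

The graph $G$ has $R$ *stages*. Stage $j$ consists of $K$ gadgets whose nodes $u$ are identified to one node $u_j$. For each $a=1,\dots,K$, join the tracks of the $a$th gadgets of all stages into one path, called a *chain*, by adding an edge from $p_F$ in stage $j$ to $p_0$ in stage $j+1$. For fixed $k$, there are $O(\beta^3)$ cables, each of length $O(\beta^3)$. So $G$ has $O(\beta^6)$ nodes.

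*Claim* 1. $G$ is $(K,L)$-connected.

*Proof.* Let $v$ lie in a gadget $\Gamma$ of stage $j$. Take the $K$ chains, short cables joining $u_1$ and $u_j$ to each chain, and all short cables and single edges of $\Gamma$. This subgraph has at most $3\Delta$ nodes, and $u_j$ is $K$-connected to $u_1$ in it. The nodes of a cable are $K$-connected to its ends, so we may argue in the skeleton of $\Gamma$.

Each lane has three edge-disjoint paths from $u$ to $x_i$, for every $i\geq1$. Thus $u'$ is $K$-connected to $u$. So is each other node $x_i$, once the $g-1$ long cables between the nodes $x_i$ are added.

A group is incident with $3g=K$ edges, which lead to $g+1$ of the nodes $x_i$. Add the long cables of the group and those needed for these $g+1$ nodes. Then the group is also $K$-connected to $u$.

In every case at most $(g+2)(g-1)\le k^2$ long cables are added. So $v$ is $K$-connected to $u_1$ within a subgraph on at most $(k^2+3)\Delta\le L/2$ nodes, and (7.1) applies. □

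Now assume that $G$ has a $(k,\beta L)$-connected orientation.

*Claim* 2. The track of some gadget is a directed path from $p_0$ to $p_F$.

*Proof.* Take a directed path from $u_1$ to $u_R$ of length at most $\beta L<(R-2)R$. Whenever it enters a cable, it traverses the whole cable. So there is a stage $j$, with $1<j<R$, in which it uses no cable. Without cables, the only way to pass from stage $j-1$ to stage $j+1$ is along a whole track of stage $j$. □

Fix this gadget and contract its short cables. The two edges of each pair now have opposite directions. Consider $k$ arc-disjoint directed paths of $G$ from $u$ to $u'$, each of length at most $\beta L$. Their total length is at most $4\beta k^3\Delta<\mu\Delta$. So they use no long cable belonging to some segment $I$.

Each of the paths must therefore cross the segment $I$ within one lane. Since $k>g$, two of them cross it in the same lane. For each $i\in I$, both paths use, in the forward direction, one of the three edges of this lane from $x_{i-1}$ to $\{x_i,y_i\}$. Only one edge of the pair $x_{i-1}x_i$ points forward. Hence the single edge is directed from $x_{i-1}$ to $y_i$, for every $i\in I$.

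Let $X$ consist of this group and all nodes of the cables attached to it. All its single edges enter $X$, and exactly one edge of each of its $g$ pairs leaves $X$. So only $g<k$ arcs leave $X$, a contradiction. □

The second bound shows that no fixed number of undirected paths gives constant stretch.

THEOREM 7.2. *Fix $K\ge4$. For infinitely many $n$, there are an integer $L$ and a $(K,L)$-connected graph on $n$ nodes in which every $2$-arc-connected orientation has diameter $\Omega(L\log n)$.*

*Proof.* Let $b\ge1$. Take a node $(\omega,i)$ for each word $\omega$ of length at most $b$ over $\{1,\dots,K\}$ and each $i\in\{1,\dots,K\}$. Join $(\omega,i)$ to its children $(\omega a,i)$, $a=1,\dots,K$. Join a new node $r$ to the roots of the $K$ trees so obtained. For each word $\omega$ of length $b$, add a node $h_\omega$ and join it to each $(\omega,i)$ by a cable of length $b$. Then $b=\Theta(\log n)$.

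Each $h_\omega$, together with its cables, is $K$-connected to $r$ within a subgraph on at most $4Kb$ nodes. A nonleaf tree node has $K$ edge-disjoint paths, one through each child, to $K$ of the nodes $h_\omega$. These paths lie in the union of the $K$ corresponding subgraphs. By (7.1), the graph is $(K,L)$-connected with $L=8K^2b$.

Consider a $2$-arc-connected orientation. At a nonleaf tree node, the $K+1$ edges cannot all point toward $r$ or all point away from $r$. So some child edge points in the sense opposite to that of the parent edge. Build a word $\tau$ of length $b$ one letter at a time. Given its prefix $\tau_j$ of length $j$, take $i\equiv j+1\pmod K$, and choose the next letter so that it corresponds to such a child of $(\tau_j,i)$.

For $j=0,\dots,b$, let $e_{j,i}$ be the parent edge of $(\tau_j,i)$. The sets $C_j=\{e_{j,1},\dots,e_{j,K}\}$ are nested cuts separating $r$ from $h_\tau$, and they contain no cable edge. For each $i$ and each $j\le b-K$, one of the edges $e_{j,i},\dots,e_{j+K,i}$ points toward $r$.

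Now take a directed path from $r$ to $h_\tau$. Each maximal subpath without cable edges stays in one tree, apart from the node $r$. It therefore advances across at most $K$ of the $b+1$ cuts. Each such subpath is followed by a whole cable. So the path has length at least $b^2/K=bL/(8K^3)$. □

## 8. Concluding remarks.

We have shown that the orientation theorem of Nash-Williams has approximate versions under hop-constraints, for all $k$ and $L$ and any set of terminals. Logarithmic loss gives polylogarithmic stretch, and constant loss gives stretch $O(n^\varepsilon)$ for any fixed $\varepsilon>0$. The classical loss $2$ forces polynomial stretch for every fixed $k\ge3$.

If $G$ has a $(K,L)$-connected orientation, then $G$ itself is $(K,L)$-connected. Our constructions are therefore also bicriteria approximation algorithms for finding such an orientation, with the losses and stretches of section 3. The exact problem is NP-hard already for $K=1$ and $L=2$ [7].

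The logarithmic loss in Theorem 3.1 comes from property (P1): the possible imbalance of a cut grows with the number of rounds. We have not shown that this growth is necessary, and we propose the following.

CONJECTURE 8.1. *There is a constant $C$ such that every $(Ck,L)$-connected graph on $n$ nodes has a $(k,CL\log_2^Cn)$-connected orientation.*

By Theorem 7.1, such a constant is at least $3$. By Theorem 7.2, the logarithmic factor cannot be removed entirely.

Finally, our theorems concern one set of terminals with a common requirement $(K,L)$. The strong form of the theorem of Nash-Williams preserves half of the connectivity, rounded down, for every pair of nodes at once. It would be interesting to know whether it has a hop-constrained version with polylogarithmic loss and stretch in which each pair has its own values of $K$ and $L$.
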